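# Stable States of a BCM Neuron with Linearly Dependent Inputs: Lower Bounds, Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear BCM neuron with $n$ synapses and $n$ linearly independent input patterns has exactly $n$ stable states. We ask how much of this count survives with $n+r$ patterns. Our results concern the averaged dynamics with the mean square threshold, in the worst case over environments. Two linear dependencies can already produce more stable states than patterns, and for each fixed $d$, $2d$ dependencies can produce $\Omega(n^d)$ of them. The largest number of different sets of patterns to which the stable states respond is $(2n/\rho)^{\Theta(\rho)}$, where $\rho=\min(n,r+1)$, uniformly in $n\ge2$ and $r\ge0$. For $n\ge6$, at most $26n$ equiprobable patterns can produce $3^{\lfloor n/3\rfloor}$ stable states. This gives cubic forms with about $1.442^n$ local maxima on the sphere, compared with about $1.013^n$ for the spherical 3-spin model.

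*Keywords:* BCM theory, projection pursuit, local minima, overcomplete inputs.

# 1 Introduction

The theory of Bienenstock, Cooper and Munro (1982; BCM) explains the selectivity of cortical neurons by a synaptic rule with a moving threshold. Intrator and Cooper (1992) wrote a version of this rule as gradient descent on a quartic risk. For $n$ linearly independent patterns they found $2^n$ critical points, of which $n$ are stable, one selective to each pattern. They counted this economy among the advantages of the method: $K$ independent clusters give at most $K$ optimal projections, while there may be $\binom K2$ separating hyperplanes.

Independence fails as soon as a neuron sees more patterns than it has synapses. One might hope that the count degrades gently, so that a few dependencies add only a few states. We show that it does not, and we measure the loss in terms of the *redundancy* $r=K-n$. There are three results, all for the averaged dynamics of a single linear neuron.

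1. For every $d\ge1$ and odd $L=2j+1\ge5$, there is an environment with $n=dL+3$ and $r=2d$ that has at least $2Lj^{d-1}$ stable states (Theorem 4.1). The inputs are positive, and the probabilities are unequal. Thus the bound $K$ fails at redundancy two, and even $\binom K2$ fails at redundancy six.

2. Equal probabilities do not restore the count. Redundancy at most $13d^2$ allows $\Omega(n^d)$ stable states for fixed $d\ge2$ (Theorem 5.2). For $n\ge6$, at most $26n$ patterns allow $3^{\lfloor n/3\rfloor}$ (Theorem 5.1). No environment has more than $2^n-1$.

3. Identify two states when they respond positively to the same patterns. The largest possible count then lies between $(2n/\rho)^{\rho/32}$ and $(2n/\rho)^{6\rho}$, where $\rho=\min(n,r+1)$, for all $n\ge2$ and $r\ge0$ (Theorem 6.2). For this count the first construction is optimal up to a constant factor in the exponent.

Section 2 fixes notation and reviews earlier work. Section 3 replaces the risk by a cubic function. Section 4 shows that a ring of patterns can multiply an angle by a large integer at the cost of two dependencies, and builds a cascade of such rings. Section 5 treats equiprobable patterns, and Section 6 gives the upper bounds. Two perturbation lemmas are proved in Appendix A.

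# 2 Review of the Counting Problem

## 2.1 The Neuron and Its Risk

An *environment* is a list of patterns $x^{(1)},\dots,x^{(K)}$ that span $R^n$, with probabilities $p_i>0$. Repetitions are allowed. Its redundancy $r=K-n$ is the dimension of the space of linear relations among the patterns.

A neuron with weight vector $m$ has responses $c_i=x^{(i)}\cdot m$ and threshold $\Theta_M=\sum p_ic_i^2$. The averaged modification equation is

$$\dot m=\sum_i p_i\,c_i(c_i-\Theta_M)\,x^{(i)}=-\nabla R(m),\qquad R(m)=-\frac13\sum_ip_ic_i^3+\frac14\Theta_M^2. \tag{1}$$

A *stable state* is a critical point of $R$ with positive definite Hessian. Its *response set* is $\{i:c_i>0\}$. Two states are *separated* if some pattern has a positive response in one and a negative response in the other. Separated states have different response sets.

Among environments of dimension $n$ and redundancy $r$, let $N(n,r)$ be the largest number of stable states. Let $M(n,r)\le N(n,r)$ be the largest number of distinct response sets of stable states.

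## 2.2 Earlier Results on the BCM Rule

In this notation, Intrator and Cooper (1992) proved $N(n,0)=M(n,0)=n$. Castellani et al. (1999) extended the fixed point analysis to laterally interacting nonlinear neurons. Later work examined slow thresholds (Udeigwe et al., 2017) and the speed of convergence (Froc and van Rossum, 2019). Lawlor and Zucker (2014) and Ocker and Buice (2021) related rules of this kind to tensor decomposition. We know of no earlier estimate of $N$ or $M$ in terms of the redundancy.

## 2.3 Cubic Forms on the Sphere

After whitening, stable states give local maxima of a cubic form on the unit sphere. A generic cubic form in $n$ variables has $2^n-1$ complex critical directions (Cartwright and Sturmfels, 2013), and all of them can be real (Kozhasov, 2018). These counts include saddles. Indeed, they are attained by independent patterns, which give only $n$ stable states.

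For local maxima, the largest growth rate we know in the literature comes from the spherical 3-spin model. Its mean number of local maxima is

$$\exp\{n(\tfrac12\log2-\tfrac13)+o(n)\}\approx1.013^n$$

(Auffinger et al., 2013, eq. 2.21). The forms in that model are generic, so they are not sums of $O(n)$ cubes. In the opposite direction, Ge and Ma (2017) exclude high spurious maxima for random overcomplete quartic forms, and Lasserre (2026) gives families of cubic forms whose local optima are all global.

Several of our ingredients have precedents. Gichev (2009) and Kozhasov (2018) obtain many critical points by perturbing the critical circles of a zonal function. The use of auxiliary variables to represent squares of quadratics by a cubic is due to Nesterov (2003). Composing Chebyshev polynomials to obtain many oscillations is classical, as is the counting of cells in a hyperplane arrangement (Cover, 1965).

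# 3 Formulation with a Fixed Threshold

## 3.1 Stable States as Passes

It is convenient to measure responses in units of the threshold. Define

$$f(s)=\frac{s^2}2-\frac{s^3}3,\qquad F(u)=\sum_ip_i\,f(x^{(i)}\cdot u). \tag{2}$$

The *index* of a nondegenerate critical point is the number of negative eigenvalues of its Hessian. A *pass* is a nondegenerate critical point of index one. The following lemma is a form of the usual second order test on the sphere (compare Lasserre, 2026).

**Lemma 3.1** *The map $m\mapsto u=m/\Theta_M$ is a bijection from the stable states to the passes of $F$. There are at most $2^n-1$ of them. Each pass $u$ is a nondegenerate local maximum of $E[(x\cdot v)^3]$ on the ellipsoid $E[(x\cdot v)^2]=E[(x\cdot u)^2]$.*

*Proof* Let $B=E[xx^T]$, which is positive definite, and let $T(u)=E[(x\cdot u)xx^T]$. The origin is neither a stable state nor a pass. Away from the origin, $m\mapsto m/(m^TBm)$ is an involution, and

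$$\nabla R(m)=\Theta_MBm-T(m)m=\Theta_M^2\,\nabla F(u).$$

So the nonzero critical points correspond. The two Hessians are

$$H=\nabla^2F(u)=B-2T(u),\qquad \nabla^2R(m)=\Theta_MH+2\Theta_M^2(Bu)(Bu)^T.$$

At a critical point $Hu=-Bu$. Hence $u$ is orthogonal, for both Hessians, to the hyperplane $W=\{h:h^TBu=0\}$. On $W$ the Hessians are positive multiples of each other. Along $u$ we have $u^THu=-1/\Theta_M$ and $u^T\nabla^2R\,u=1$. Therefore $m$ is stable, and $u$ is a pass, exactly when $H$ is positive definite on $W$.

The hyperplane $W$ is tangent to the ellipsoid, on which $F$ equals a constant minus $\frac13E[(x\cdot v)^3]$. This gives the last assertion. Finally, $\nabla F=0$ is a system of $n$ quadratic equations. By Bézout's theorem it has at most $2^n$ nondegenerate solutions, and one of them is the origin. ♢

For independent patterns, $F=\sum p_if(s_i)$ in the coordinates $s_i=x^{(i)}\cdot u$. Its passes are the $n$ unit vectors, which recovers the count of Intrator and Cooper.

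We shall describe a pattern by the linear form $u\mapsto x^{(i)}\cdot u$. Multiplying $F$ by a positive constant does not change its passes, so the weights $p_i$ need not be normalized.

## 3.2 A Circle of Critical Points

Let $\omega=e^{2\pi\mathrm i/5}$. On the space of pairs $(\tau,z)\in R\times C$, consider the five patterns

$$\ell_a(\tau,z)=\frac\tau2+\frac1{\sqrt2}\,\mathrm{Re}(z\omega^{-a}),\qquad a=0,\dots,4.$$

Averaging their squares and cubes gives

$$F_0(\tau,z)=\frac15\sum_af(\ell_a)=\frac18\Big\{\tau^2-\frac{\tau^3}3+(1-\tau)|z|^2\Big\}. \tag{3}$$

In the coordinates $\xi=\tau-1$, $\eta=|z|^2-1$ and $\varphi=\arg z$, this is

$$F_0=\frac1{12}-\frac{\xi\eta}8-\frac{\xi^3}{24}. \tag{4}$$

The circle $\xi=\eta=0$ thus consists of critical points, and the Hessian transverse to it is nonsingular of index one. On the circle,

$$\ell_a=\frac12+\frac1{\sqrt2}\cos\Big(\varphi-\frac{2\pi a}5\Big),\qquad f'(\ell_a)=-\frac14\,\mathrm{Re}(e^{2\mathrm i\varphi}\omega^{-2a}). \tag{5}$$

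A weak potential along the circle produces one pass at each of its nondegenerate minima. Our task is to build a rapidly oscillating potential from few patterns.

# 4 Many Stable States from Few Dependencies

The mechanism is as follows. Drive a ring of $L=2j+1$ independent patterns with a first harmonic of amplitude $\epsilon$ and phase $\theta$. The nonlinearity of $f$ creates a $j$'th harmonic in the responses, with phase $j\theta$ and energy of order $\epsilon^{2j}$. The ring also prefers certain phases, but only at order $\epsilon^{2j+1}$. It can therefore turn almost freely while driving a second ring with the phase $j\theta$. Passing on a phase takes two real numbers, and so two extra patterns, however large the ring is.

## 4.1 Single Ring

Fix $j\ge2$ and $L=2j+1$, and let $\alpha_k=2\pi k/L$. For $y\in R^L$ write $\hat y_q=\frac1L\sum_ky_ke^{\mathrm iq\alpha_k}$. For $0<\epsilon<\frac14$ put $w_k=\epsilon\cos(\theta-\alpha_k)$ and

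$$V_\epsilon(\theta,y)=\frac1L\sum_kf(y_k)-\epsilon\,\mathrm{Re}(e^{-\mathrm i\theta}\hat y_1)=\frac1L\sum_k\{f(y_k)-w_ky_k\}. \tag{6}$$

The inverse of $f'$ near zero is

$$\psi(w)=\frac{1-\sqrt{1-4w}}2=\sum_{l\ge1}b_lw^l,$$

where $b_1=1$ and every $b_l$ is positive. Let $Y=Y(\theta)$ be the vector with entries $Y_k=\psi(w_k)$.

Throughout the paper, convergence of functions means $C^2$ convergence on compact sets.

**Lemma 4.1** *There are constants $\beta,\gamma>0$ and numbers $E_\epsilon$ for which the following limits hold, as functions of $(\theta,h)$, when $\epsilon\to0$.*

*(a) If $y=Y+\epsilon^{L/2}h$, then*
$$\epsilon^{-L}(V_\epsilon-E_\epsilon)\to\frac{|h|^2}{2L}-\beta\cos L\theta.$$

*(b) If $y=Y+\epsilon^jh$, then*
$$\epsilon^{-2j}(V_\epsilon-E_\epsilon)\to\frac{|h|^2}{2L},\qquad \frac{\hat y_j}{\gamma\epsilon^j}\to e^{\mathrm ij\theta}+\frac{\hat h_j}\gamma.$$

*In both cases $y_k/\epsilon\to\cos(\theta-\alpha_k)$.*

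*Proof* Let $\chi(w)=f(\psi(w))-w\psi(w)$. Then $\chi'=-\psi$, so $\chi(w)=-\sum_{l\ge2}b_{l-1}w^l/l$. Since $f'(Y_k)=w_k$, we have the exact expansion

$$V_\epsilon(\theta,Y+\Delta)=\frac1L\sum_k\Big\{\chi(w_k)+\frac12(1-2Y_k)\Delta_k^2-\frac13\Delta_k^3\Big\}. \tag{7}$$

The function $\cos^l$ contains only frequencies of absolute value at most $l$, and the two extreme frequencies have coefficient $2^{-l}$. The average of $e^{\mathrm iq\alpha_k}$ over $k$ vanishes unless $L$ divides $q$. We draw two conclusions.

First, the average of $\cos^l(\theta-\alpha_k)$ is independent of $\theta$ for $l<L$, and equals $2^{1-L}\cos L\theta$ for $l=L$. Second, the average of $\cos^l(\theta-\alpha_k)e^{\mathrm ij\alpha_k}$ vanishes for $l<j$, and equals $2^{-j}e^{\mathrm ij\theta}$ for $l=j$. Therefore

$$\frac1L\sum_k\chi(w_k)=E_\epsilon-\beta\epsilon^L\cos L\theta+O(\epsilon^{L+1}),\qquad \hat Y_j=\gamma\epsilon^je^{\mathrm ij\theta}+O(\epsilon^{j+1}), \tag{8}$$

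with $\beta=2^{1-L}b_{L-1}/L$ and $\gamma=2^{-j}b_j$. These functions are analytic in $(\epsilon,\theta)$, so the error bounds also hold for derivatives in $\theta$.

Substituting (8) into (7) gives (a). It also gives (b), because $L>2j$. The last assertion follows from $\psi(w)=w+O(w^2)$ and $j\ge2$. ♢

The signs of the responses in a ring distinguish phases that are not too close.

**Lemma 4.2** *Suppose that $\theta,\theta'$ are at circular distance greater than $2\pi/L$, or that they are two different points of the grid $\{\alpha_k\}$. Then $\cos(\theta-\alpha_k)>0>\cos(\theta'-\alpha_k)$ for some $k$.*

*Proof* The angles $\alpha$ with $\cos(\theta-\alpha)>0>\cos(\theta'-\alpha)$ form an open arc whose length is the distance between $\theta$ and $\theta'$. This settles the first case. In the second case the length is at least $2\pi/L$. The endpoints differ from grid points by $\pi/2$, so they are not grid points, since $L$ is odd. The arc therefore contains a grid point. ♢

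## 4.2 Extension to a Cascade of Rings

A *cascade of depth $d$* consists of a real linear map $\Lambda:R^{dL}\to C$ and a function

$$G(y)=\sum_{k=1}^{dL}\pi_kf(y_k)+\frac12\sum_{l=1}^{2d-2}\lambda_l(y)^2, \tag{9}$$

where $\pi_k>0$ and the $\lambda_l$ are nonzero real linear forms. A *well* of the cascade is a nondegenerate local minimum of

$$U(\theta,y)=G(y)-\mathrm{Re}(e^{-\mathrm i\theta}\Lambda y),\qquad \theta\in R/2\pi Z.$$

Two wells are separated if some coordinate $y_k$ is positive at one and negative at the other.

**Proposition 4.1** *For every $d\ge1$ there is a cascade of depth $d$ with $Lj^{d-1}$ pairwise separated wells.*

*Proof* For $d=1$ take $U=V_\epsilon$. The limit in Lemma 4.1(a) has nondegenerate minima at $h=0$, $\theta=\alpha_k$. By Lemma A.1 they persist for small $\epsilon$. They are separated by Lemma 4.2 and the last assertion of Lemma 4.1.

Now let $(G,\Lambda)$ be a cascade of depth $d$ with a finite family of pairwise separated wells. We multiply the size of the family by $j$, choosing three parameters in turn.

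*Choice of $\mu$.* For $\zeta\in C$ define

$$J(\zeta,y)=G(y)+\frac12\big|\mu\zeta-\mu^{-1}\Lambda y\big|^2. \tag{10}$$

On the unit circle,

$$J(e^{\mathrm i\theta},y)=U(\theta,y)+\frac{\mu^2}2+\frac{|\Lambda y|^2}{2\mu^2}.$$

By Lemma A.1 we can fix $\mu$ so large that this function has a nondegenerate minimum $(\theta^*,y^*)$ near each well of the family, and that these minima are still pairwise separated.

*Choice of $\kappa$.* Above each $(\theta^*,y^*)$, the function $J(e^{\mathrm ij\theta},y)$ has $j$ nondegenerate minima, given by $j\theta=\theta^*$ and $y=y^*$. Their angles are at mutual distance at least $2\pi/j$. By Lemma A.2, for small $\kappa>0$ the function

$$\frac{|h|^2}{2L}+\kappa\,J\Big(e^{\mathrm ij\theta}+\frac{\hat h_j}\gamma,\;y\Big) \tag{11}$$

has a nondegenerate minimum near each of these points, with $h$ near zero. Fix $\kappa$ so small that the nonzero coordinates of each $y^*$ keep their signs, and that minima above the same $(\theta^*,y^*)$ have angles more than $2\pi/L$ apart.

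*Choice of $\epsilon$.* Introduce a new ring $y'\in R^L$, and put

$$G'(y',y)=\frac1L\sum_kf(y'_k)+\kappa\epsilon^{2j}J\Big(\frac{\hat y'_j}{\gamma\epsilon^j},\,y\Big),\qquad \Lambda'(y',y)=\epsilon\,\hat y'_1.$$

This is a cascade of depth $d+1$. Its two new squares come from the real and imaginary parts in (10). The corresponding function $U'$ is $V_\epsilon(\theta,y')$ plus the term containing $J$.

Use the coordinates $(\theta,h,y)$ defined by $y'=Y(\theta)+\epsilon^jh$. By Lemma 4.1(b), $\epsilon^{-2j}(U'-E_\epsilon)$ converges to (11). By Lemma A.1, each of the chosen minima of (11) gives a well when $\epsilon$ is small.

New wells above different old wells are separated by a coordinate of $y$. New wells above the same old well are separated by a coordinate of $y'$, by Lemma 4.2 and the last assertion of Lemma 4.1. ♢

## 4.3 Coupling the Cascade to the Circle

It remains to supply the driving phase. By (5), the five patterns of Section 3.2 can do this with no further coupling patterns.

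**Theorem 4.1** *Let $d\ge1$, $j\ge2$, $L=2j+1$ and $n=dL+3$. There is an environment of $n+2d$ patterns in $R^n$, all with positive entries, that has at least $2Lj^{d-1}$ pairwise separated stable states.*

*Proof* Take the cascade of Proposition 4.1. With a new parameter $\kappa>0$, define

$$F_\kappa(\tau,z,y)=\frac15\sum_af\Big(\ell_a(\tau,z)+8\kappa\,\mathrm{Re}(\omega^{-2a}\Lambda y)\Big)+\kappa\,G(y). \tag{12}$$

We can write $F_\kappa=F_0+\kappa\tilde G$, where $\tilde G$ is a polynomial in the real variables and in $\kappa$. By (5), its value at $\kappa=\xi=\eta=0$ is

$$G(y)-\frac25\sum_a\mathrm{Re}(e^{2\mathrm i\varphi}\omega^{-2a})\,\mathrm{Re}(\omega^{-2a}\Lambda y)=G(y)-\mathrm{Re}(e^{-2\mathrm i\varphi}\Lambda y)=U(2\varphi,y).$$

Each well gives two nondegenerate minima of this function, at opposite angles $\varphi$ and $\varphi+\pi$. By (4) and Lemma A.2, these become $2Lj^{d-1}$ passes of $F_\kappa$ for small $\kappa$.

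Passes from different wells are separated by one of the patterns $y_k$. For two passes from the same well, choose $a$ with

$$\cos(\varphi-2\pi a/5)\le-\cos(\pi/5)<-1/\sqrt2.$$

By (5), $\ell_a$ is negative at $\varphi$ and positive at $\varphi+\pi$. For small $\kappa$, the $a$'th pattern in (12) therefore separates the two passes. Fix such a $\kappa$.

The function $F_\kappa$ has the form (2), except for $2d-2$ terms $\frac\kappa2\lambda_l^2$. Replace each of them by

$$\kappa\,\delta^{-2}f(\pm\delta\lambda_l)=\frac\kappa2\lambda_l^2\mp\frac{\kappa\delta}3\lambda_l^3.$$

For small $\delta>0$ and any choice of signs, the passes persist and remain separated. We now have an environment with $5+dL+(2d-2)=n+2d$ patterns. They span, because the $y_k$ are among them and the $\ell_a$ span the linear forms in $(\tau,z)$. Lemma 3.1 gives the stable states.

For positivity, choose a vector $y^\circ$ with positive coordinates at which no $\lambda_l$ vanishes. Choose the signs above so that $\pm\lambda_l(y^\circ)>0$. For large $\tau$, every pattern is then positive at $(\tau,0,y^\circ)$, and hence on some basis of vectors near that point. In this basis all entries of all patterns are positive. ♢

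For $d=1$ and $j=3$ we obtain 12 patterns in $R^{10}$ with at least 14 stable states. For $d=3$ the number of states constructed is asymptotic to $K^3/54$, which eventually exceeds $\binom K2$.

# 5 Extension to Equiprobable Patterns

The rings of a cascade have very different probabilities. We now show that large counts also occur when all probabilities are equal. Here the patterns may have entries of either sign, as the formulation of Intrator and Cooper permits.

**Lemma 5.1** *Let $Q$ be a quadratic form on $R^b$, and let $C=\sum_{i=1}^\nu g_i^3$ with linear forms $g_i$. Suppose that $A>0$ and that $A^{1/3}Q-\sum g_i^2$ is positive definite. Then $A(\frac12Q-\frac13C)$ is the sum of $f(\ell)$ over a spanning list of $\nu+2b$ linear forms $\ell$.*

*Proof* Write $AQ-A^{2/3}\sum g_i^2=2\sum_{i=1}^be_i^2$ with independent linear forms $e_i$. Take the forms $A^{1/3}g_i$, $e_i$ and $-e_i$. Their squares add up to $AQ$, and their cubes to $AC$. ♢

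Every cubic monomial is a sum of four cubes, by the identity

$$24\,abc=(a+b+c)^3+(a-b-c)^3+(b-a-c)^3+(c-a-b)^3. \tag{13}$$

## 5.1 Linearly Many Patterns

We would like a new variable $y$ to follow a quadratic function $q$ of the earlier variables. The penalty $(y-q)^2$ is not available, since it is quartic. It can be replaced by $y^2-2yq+P$ if a cubic $P$ agrees with $q^2$ along the circle. This requirement can be met while tripling the frequency with every three new variables.

**Theorem 5.1** *For every $n\ge6$ there is an environment of at most $26n$ equiprobable patterns in $R^n$ with at least $3^{\lfloor n/3\rfloor}$ stable states.*

*Proof* Adding a variable $s$ and the term $f(s)$ turns each pass $u$ into a pass $(u,0)$. So we may assume that $n=3k$ with $k\ge2$.

The variables are $(\tau,z)$, a complex variable $y_1$, and real variables $v_D$ for

$$D=3,\,4,\,6,\;9,\,12,\,18,\;27,\,36,\,54,\;\dots,\;3^{k-1}.$$

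This list has $3k-5$ entries, so the total dimension is $3k$. We also denote its variables, in order, by $y_2,y_3,\dots$, and we write $v_1=\mathrm{Re}\,z$ and $v_2=\mathrm{Re}\,y_1$. Let $\Gamma$ be the closed curve

$$\tau=1,\qquad z=e^{\mathrm i\varphi},\qquad y_1=e^{2\mathrm i\varphi},\qquad v_D=\cos D\varphi.$$

On $\Gamma$ we have $y_l=q_l$ and $|y_l|^2=P_l$, where $q_l$ and $P_l$ are the following polynomials in the variables that precede $y_l$. Here $a=1,3,9,\dots$

| $y_l$ | $q_l$ | $P_l$ |
|---|---|---|
| $y_1$ | $z^2$ | $1$ |
| $v_{3a}$ | $2v_av_{2a}-v_a$ | $\frac12(1+4v_{2a}^3-3v_{2a})$ |
| $v_{4a}$ | $2v_{2a}^2-1$ | $1-v_{2a}^2+v_{2a}(2v_{3a}^2-1)$ |
| $v_{6a}$ | $2v_{3a}^2-1$ | $\frac12(1+4v_{4a}^3-3v_{4a})$ |

The entries follow from the double and triple angle formulas, together with $\cos8t=2\cos6t\cos2t-\cos4t$ in the third row. For the last variable $v=v_{3^{k-1}}$, put $P_*=4v^3-3v$. This equals $\cos3^k\varphi$ on $\Gamma$.

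Insert powers of $\tau$ to make each $q_l$ homogeneous of degree two, and each $P_l$ and $P_*$ homogeneous of degree three. Their values on $\Gamma$ do not change. Identifying $C$ with $R^2$, define

$$F_\epsilon=F_0+\sum_l\epsilon^{\,1-3^{-l}}\big\{|y_l|^2-2y_l\cdot q_l+P_l\big\}-\epsilon P_*. \tag{14}$$

Put $h_l=y_l-q_l$. This substitution is triangular, so $(\varphi,\xi,\eta,h_1,h_2,\dots)$ are coordinates near $\Gamma$, and $\Gamma$ is given by $\xi=\eta=0$, $h=0$. The $l$'th brace in (14) equals $|h_l|^2+W_l$, where $W_l=P_l-|q_l|^2$. The function $W_l$ depends only on $\varphi$ and on $\xi,\eta,h_1,\dots,h_{l-1}$, and it vanishes when the latter variables do.

Now rescale:

$$(\xi,\eta)=\epsilon^{1/2}(\tilde\xi,\tilde\eta),\qquad h_l=\epsilon^{\frac12\cdot3^{-l}}\,\tilde h_l.$$

Every transverse variable in $W_l$ is scaled by a factor of at most $\epsilon^{\frac32\cdot3^{-l}}$. So $W_l$ and its first two derivatives in the new coordinates are $O(\epsilon^{\frac32\cdot3^{-l}})$ on compact sets, and $\epsilon^{-3^{-l}}W_l\to0$. Together with (4), this gives

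$$\frac1\epsilon\Big(F_\epsilon-\frac1{12}\Big)\to-\frac{\tilde\xi\tilde\eta}8+\sum_l|\tilde h_l|^2-\cos3^k\varphi.$$

The limit has $3^k$ passes. By Lemma A.1, $F_\epsilon$ has at least $3^k$ passes for small $\epsilon$. Fix such an $\epsilon$.

By homogeneity, $F_\epsilon=\frac12Q-\frac13C$, where $C$ is a cubic form and

$$Q=\frac14(\tau^2+|z|^2)+2\sum_l\epsilon^{\,1-3^{-l}}|y_l|^2$$

is positive definite. The terms $F_0$, $P_*$ and the brace for $y_1$ contribute at most nine real monomials to $C$. Each of the other $n-5$ braces contributes at most six. By (13), $C$ is a sum of at most $24n$ cubes. Lemma 5.1, with $A$ large, gives the environment. ♢

**Corollary 5.1** *For $n\ge6$ there is a cubic form in $n$ variables, a sum of $O(n)$ cubes, with at least $3^{\lfloor n/3\rfloor}$ nondegenerate local maxima on the unit sphere.*

*Proof* Whiten the environment and apply Lemma 3.1. Different passes give different points of the sphere, because $F$ has at most one nonzero critical point on each line through the origin. ♢

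## 5.2 Bounded Redundancy

Rings of equal probability can be driven in parallel if the circle is replaced by a torus.

**Theorem 5.2** *Let $d\ge2$, let $L\ge5$ be odd, and let $n=dL+d^2+d+1$. There is an equiprobable environment in $R^n$, of redundancy at most $13d^2$, with at least $L^d$ pairwise separated stable states.*

*Proof* Let $J$ be the function (10) for the cascade of depth one. Choose its parameters so that $J(e^{\mathrm i\theta},y)$ has $L$ pairwise separated nondegenerate minima.

Take variables $\tau\in R$, $z\in C^d$, $v_{ab}\in C$ for $1\le a<b\le d$, and $y^{(1)},\dots,y^{(d)}\in R^L$. Define $F_0$ by the last expression in (3), now with $|z|^2=\sum|z_a|^2$. Put

$$F_\kappa=F_0+\kappa^{2/3}\sum_{a<b}\big\{|v_{ab}|^2-2\,\mathrm{Re}(\bar v_{ab}z_az_b)\big\}+\kappa\sum_aJ(\sqrt d\,z_a,\,y^{(a)}). \tag{15}$$

Where no $z_a$ vanishes, use the coordinates $\xi$, $\eta$, the $y^{(a)}$, and

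$$\varphi_a=\arg z_a,\qquad \sigma_a=\frac{|z_a|^2}{|z|^2}-\frac1d,\qquad h_{ab}=v_{ab}-z_az_b,$$

where $\sigma$ lies in the hyperplane $\sum\sigma_a=0$. The first sum in (15) equals

$$|h|^2-\tfrac12(1+\eta)^2\big(1-\tfrac1d-|\sigma|^2\big).$$

Set $(\xi,\eta)=\kappa^{1/2}(\tilde\xi,\tilde\eta)$ and $(h,\sigma)=\kappa^{1/6}(\tilde h,\tilde\sigma)$. After subtraction of a constant, $F_\kappa/\kappa$ converges as $\kappa\to0$ to

$$-\frac{\tilde\xi\tilde\eta}8+|\tilde h|^2+\frac12|\tilde\sigma|^2+\sum_aJ(e^{\mathrm i\varphi_a},y^{(a)}).$$

By Lemma A.1, for small $\kappa$ the function $F_\kappa$ has $L^d$ passes that are pairwise separated by the coordinates $y^{(a)}_k$.

We now write $(L/\kappa)F_\kappa$ as a sum of terms $f(\ell)$ with unit weights. The last sum in (15) contributes the $dL$ terms $f(y^{(a)}_k)$ and $2d$ squares. Each square takes two patterns, since $\frac12\lambda^2=f(\lambda/\sqrt2)+f(-\lambda/\sqrt2)$.

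The rest of (15) is $\frac12Q-\frac13C$, in $d^2+d+1$ real variables, with

$$Q=\tfrac14(\tau^2+|z|^2)+2\kappa^{2/3}|v|^2.$$

The form $C$ has $2d^2+1$ real monomials, and we expand each by (13). The forms $g_i$ that come from $F_0$ involve only $(\tau,z)$ and do not depend on $\kappa$. The others have coefficients $O(\kappa^{2/9})$. Therefore

$$\kappa^{1/3}\sum g_i^2\le O(\kappa^{1/3})(\tau^2+|z|^2)+O(\kappa^{7/9})|v|^2.$$

Since $7/9>2/3$, Lemma 5.1 applies with $A=L/\kappa$ when $\kappa$ is small. The resulting patterns span, and their redundancy is

$$4(2d^2+1)+(d^2+d+1)+4d=9d^2+5d+5\le13d^2.\qquad ♢$$

# 6 Analysis of Arbitrary Environments

## 6.1 Upper Bounds

Some selectivity survives at every redundancy, and it limits the number of ways in which stable states can respond.

**Theorem 6.1** *Consider any environment of $K$ patterns with redundancy $r$.*

*(a) In each stable state, the set $S=\{i:c_i\ge\Theta_M/2\}$ has between $1$ and $r+1$ elements.*

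*(b) Fix real levels $t_1,\dots,t_q$. As $m$ ranges over the stable states, the number of different arrays $\big(\mathrm{sign}(c_i-t_l\Theta_M)\big)_{i,l}$ is at most*

$$\sum_{k=1}^{r+1}\binom Kk\;\cdot\;\sum_{k=0}^r2^k\binom{qK}k. \tag{16}$$

*Proof* Let $u$ be the corresponding pass, and let $s_i=x^{(i)}\cdot u=c_i/\Theta_M$.

(a) We have $u\cdot\nabla F=\sum p_is_i^2(1-s_i)=0$ and $u\neq0$. Hence some $s_i\ge1$, and $S$ is not empty. The Hessian of $F$ is the quadratic form

$$h\mapsto\sum_ip_i(1-2s_i)(x^{(i)}\cdot h)^2.$$

It is nonpositive on the subspace where $x^{(i)}\cdot h=0$ for all $i\notin S$. This subspace has dimension at least $n-(K-|S|)=|S|-r$. The Hessian at a pass is positive definite on a hyperplane, so $|S|-r\le1$.

(b) Put $w_i=s_i-s_i^2=\frac14-(s_i-\frac12)^2$. The equation $\nabla F=0$ reads $\sum p_iw_ix^{(i)}=0$, so $w$ lies in a fixed space of dimension $r$. The sign of $w_i-(t_l-t_l^2)$ compares $|s_i-\frac12|$ with $|t_l-\frac12|$. Once $S$ is known, it determines the sign of $s_i-t_l$.

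It remains to count the sign vectors of $qK$ affine functions on $R^r$. Let $\Phi(b,r)$ be the largest number of sign vectors of $b$ such functions. Points with a given sign vector form a convex set. A new constant function splits none of these sets. A nonconstant one splits only those that meet its zero hyperplane, each into at most three parts. Hence

$$\Phi(b,r)\le\Phi(b-1,r)+2\Phi(b-1,r-1),\qquad \Phi(0,r)=\Phi(b,0)=1.$$

By induction $\Phi(b,r)\le\sum_{k\le r}2^k\binom bk$. Multiplying by the number of choices of $S$ gives (16). ♢

For $r=0$ the bound (16) equals $K$, the exact count for independent patterns. The single level $t_1=0$ gives a bound on the number of response sets.

## 6.2 The Growth Rate

**Theorem 6.2** *Let $n\ge2$, $r\ge0$ and $\rho=\min(n,r+1)$. Then*

$$\Big(\frac{2n}\rho\Big)^{\rho/32}\le M(n,r)\le\Big(\frac{2n}\rho\Big)^{6\rho}. \tag{17}$$

*For fixed $r$, $M(n,r)$ is $\Omega(n^{\lfloor r/2\rfloor})$ and $O(n^{2r+1})$.*

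*Proof* We begin with the upper bounds. If $r\ge n$, then $\rho=n$ and Lemma 3.1 suffices. Otherwise $K<2n$ and $\rho=r+1$. We use (16) with $q=1$, and the estimate $\sum_{k\le\rho}\binom{2n}k\le(2en/\rho)^\rho$, to get

$$M(n,r)\le(2e^2)^\rho\,(2n/\rho)^{2\rho}.$$

This implies the upper bound in (17), since $2e^2<16\le(2n/\rho)^4$. The bound $O(n^{2r+1})$ is immediate from (16).

For the lower bounds, observe that $M$ is nondecreasing in both arguments. To increase $r$, split a pattern into two copies. To increase $n$, add a variable $s$ and the term $f(s)$. In particular $M(n,r)\ge n$.

Suppose that $d\ge1$, $2d\le r$ and $5d+3\le n$. Let $j\ge2$ be the largest integer with $d(2j+1)+3\le n$. Then $n<d(2j+3)+3\le5jd$. By Theorem 4.1,

$$M(n,r)\ge j^d,\qquad j\ge\max\Big(2,\frac n{5d}\Big). \tag{18}$$

For fixed $r\ge2$, take $d=\lfloor r/2\rfloor$ to obtain $\Omega(n^{\lfloor r/2\rfloor})$. For $r<2$ that bound is trivial.

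If $\rho\le16$, the lower bound in (17) follows from $M(n,r)\ge n\ge(2n)^{1/2}$. If $\rho>16$, take $d=\lfloor\rho/8\rfloor\ge\rho/16$. Then $2d\le r$ and $5d+3\le8d\le n$, so (18) applies. We have $j\ge2$ and $j\ge n/\rho$, and hence $j^2\ge2n/\rho$. This gives

$$M(n,r)\ge(2n/\rho)^{d/2}\ge(2n/\rho)^{\rho/32}.\qquad ♢$$

Let $r=r(n)$ and $n\to\infty$. By (17), $M(n,r)$ is polynomially bounded exactly when $r$ is bounded, and it is $2^{\Omega(n)}$ exactly when $r=\Omega(n)$. Since $N\ge M$, no polynomial bound on the number of stable states holds when $r\to\infty$, however slowly. By Theorem 5.2, padded with independent patterns, this remains true for equiprobable environments of redundancy at most $r(n)$.

## 6.3 Patterns with Noise

The function $F$ depends only on the second and third moments of the input. By Lemma A.1, all the states constructed above persist under sufficiently small changes in these moments. The patterns may therefore be moved into general position, or replaced by sufficiently tight clusters, without losing any of them.

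# 7 Discussion

The correspondence between patterns and stable states found by Intrator and Cooper depends strongly on linear independence. A weak form of selectivity is robust, since at most $r+1$ patterns reach half the threshold. The count is not robust: each pair of dependencies adds one to the exponent of $n$ in our lower bound. A theorem that keeps the count near $K$ beyond redundancy one must therefore restrict the geometry or the probabilities of the patterns.

The matching upper bound is for response sets, and Theorem 6.1 extends it to any fixed set of response levels. For $N(n,r)$ itself we prove only the upper bound $2^n-1$. This determines the order of $\log N(n,r)$ when $r=\Omega(n)$, but we do not know whether $N(n,r)$ is polynomial for fixed $r\ge1$. We also leave open whether $N(n,1)\le n+1$, the exact exponent of $M(n,r)$ for fixed $r\ge1$, and the best exponential base between $3^{1/3}$ and $2$.

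Our examples use widely separated scales, and their minima are shallow. We make no claim about the sizes of their basins, about stochastic learning at a fixed rate, or about sigmoidal neurons. It would be interesting to know whether natural visual environments have any comparable multiplicity of stable receptive fields.

# Appendix

## A Persistence of Critical Points

Nondegenerate critical points and their indices are unaffected by a smooth change of coordinates, by adding a constant, or by multiplying by a positive constant. The main text combines this fact with two standard lemmas.

**Lemma A.1** *Let $w^*$ be a nondegenerate critical point of a smooth function $A$, and let $A_\epsilon\to A$ in $C^2$ near $w^*$. For small $\epsilon$, the function $A_\epsilon$ has a nondegenerate critical point of the same index, which tends to $w^*$ as $\epsilon\to0$.*

*Proof* Let $H=\nabla^2A(w^*)$. On a small closed ball around $w^*$, and for small $\epsilon$, the map $w\mapsto w-H^{-1}\nabla A_\epsilon(w)$ has Lipschitz constant at most $\frac12$. It moves $w^*$ by $o(1)$. It therefore maps the ball into itself and has a fixed point at distance $o(1)$ from $w^*$. This point is critical for $A_\epsilon$, and the Hessian there tends to $H$. ♢

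**Lemma A.2** *Let $A(h)$ be smooth, with a nondegenerate critical point of index $k$ at $h=0$. Let $G(h,w,\kappa)$ be smooth, and let $w^*$ be a nondegenerate local minimum of $G(0,\cdot,0)$. For small $\kappa>0$, the function $A(h)+\kappa G(h,w,\kappa)$ has a nondegenerate critical point of index $k$, which tends to $(0,w^*)$ as $\kappa\to0$.*

*Proof* Put $h=\sqrt\kappa\,\tilde h$. By Taylor's theorem,

$$\frac{A(h)-A(0)}\kappa+G(h,w,\kappa)\to\frac12\,\tilde h^T\nabla^2A(0)\,\tilde h+G(0,w,0)$$

in $C^2$ on compact sets of $(\tilde h,w)$. The limit has a nondegenerate critical point of index $k$ at $(0,w^*)$, and Lemma A.1 applies. ♢
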